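\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\bc{\mathbf{c}}
\def\bd{\mathbf{d}}
\def\bn{\mathbf{n}}
\def\bt{\mathbf{t}}
\def\RR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\hT{\hat{T}}
\def\hP{\hat{P}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How many moments can an accurate circle fit have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov showed that the center and radius of the least squares circle
have infinite mean. We determine how much of this can be repaired by
another fit that does not use the noise level. Suppose that, under
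small isotropic Gaussian noise, the sum of squared distances from the
$n$ true points to the fitted circle has mean at most
$3\sigma^2+O(\sigma^{2+\gamma})$, $0\le\gamma\le2$, uniformly near a
collinear configuration. We prove that the center and radius then have
infinite moments of order $1+6(n-3)/(6+\gamma)$. For $n\ge4$ an explicit
fit of this accuracy has all moments of lower order. For $\gamma=2$ the
critical order is $(3n-5)/4$, and our fit is more accurate than least
squares in the small noise limit.
\end{abstract}

\section{Introduction}
\label{secI}

In errors-in-variables (EIV) regression, accurate estimates often have
very heavy tails. Circle fitting is a basic example. Given points
$X=(x_1,\dots,x_n)$, $x_i\in\RR^2$, the \emph{geometric fit} $\hT$
minimizes
\[
   L(T,X)=\sum_{i=1}^n\dist(x_i,T)^2
\]
over all \emph{contours} $T$, by which we mean circles and lines.
Chernov 2009 proved that its center and radius have infinite mean
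whenever the errors are independent and have continuous positive
densities. The Delogne--K{\aa}sa fit does have a finite mean for
$n>3$, but it is badly biased on short arcs. We ask how many moments
are compatible with a given accuracy when all fits are allowed to
compete.

A \emph{fit} is any Borel map $X\mapsto T(X)$ from $\RR^{2n}$ to the set
of contours. It depends on the data only, and not on the noise level.
No continuity or invariance is assumed. We write $R(T)$ and $\bc(T)$
for the radius and center, with $R=|\bc|=\infty$ for a line.

Accuracy is measured in the functional model. Let $M\subset\RR^{2n}$ be
the set of configurations $\mu=(\mu_1,\dots,\mu_n)$ that lie on a
contour and contain at least three distinct points. We observe
\begin{equation}\label{model}
   X=\mu+e,\qquad \mu\in M,\qquad e\sim N(0,\sigma^2I_{2n}),
\end{equation}
and the \emph{risk} of a fit is
\[
   \cR_\sigma(T,\mu)=E\,L(T(X),\mu).
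\]
It measures how close the fitted curve passes to the true points, and
it does not depend on a parametrization of circles. Throughout, $n$ is
fixed. For the geometric fit, as $\sigma\to0$,
\begin{equation}\label{georisk}
   \cR_\sigma(\hT,\mu)=3\sigma^2+O(\sigma^4)
\end{equation}
uniformly on compact subsets of $M$ (see Section~\ref{secL}). We grade
other fits by the exponent $\gamma\in[0,2]$ in the bound
\begin{equation}\label{acc}
   \cR_\sigma(T,\mu)\le3\sigma^2+C\sigma^{2+\gamma}.
\end{equation}
For $\gamma=0$ this only asks for a risk of order $\sigma^2$. For
$\gamma=2$ it asks for the precision of \eqref{georisk}. Put
\[
   p(\gamma)=1+\frac{6(n-3)}{6+\gamma},\qquad\text{so that}\quad
   p(0)=n-2,\quad p(2)=\frac{3n-5}{4}.
\]

\begin{theorem}\label{T1}
Let $n\ge3$ and $0\le\gamma\le2$. Suppose that a fit $T$ satisfies
\eqref{acc}, with one constant $C$, for all $\sigma\le\sigma_0$ and all
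noncollinear $\mu$ in a neighborhood in $M$ of some collinear
$\mu^0\in M$. If $X$ has any continuous strictly positive density on
$\RR^{2n}$, then for some $c>0$ and all large $t$
\[
   \Pr\bigl(R(T)>t\bigr)\ge c\,t^{-p(\gamma)},\qquad
   \Pr\bigl(|\bc(T)|>t\bigr)\ge c\,t^{-p(\gamma)}.
\]
In particular, the moments of order $p(\gamma)$ are infinite.
\end{theorem}

The hypothesis involves only flat arcs and small noise, while the
conclusion applies to every true circle and every noise level. The
exponent cannot be improved for any $\gamma$. In Section~\ref{secM} we
define explicit fits $T_{\gamma,\lambda}$, where $\lambda$ is a small
constant. They commute with similarities of the plane (unless all the
data points coincide). Let $s(\mu)$ be the root mean square distance of
the points $\mu_i$ from their centroid.

\begin{theorem}\label{T2}
For $n\ge4$ there are $\lambda_n,C_n>0$ such that for $0\le\gamma\le2$
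and $0<\lambda\le\lambda_n$ the fit $T=T_{\gamma,\lambda}$ has the
following properties.
\begin{itemize}
\item[\rm(a)] If the $x_i$ are independent, with bounded densities and
finite moments of order $3n$, then $\Pr(R(T)>t)$ and $\Pr(|\bc(T)|>t)$
are $O(t^{-p(\gamma)})$ as $t\to\infty$.
\item[\rm(b)] On every compact subset of $M$, \eqref{acc} holds with
some $C$ for all small $\sigma$. If $\gamma=0$, the risk there is at
most $(3+C_n\lambda)\sigma^2+O(\sigma^3)$.
\item[\rm(c)] If $\gamma=2$, then on every compact subset of $M$, for
all small $\sigma$,
\[
   \cR_\sigma(T,\mu)\le\cR_\sigma(\hT,\mu)-\lambda^2\sigma^4/s(\mu)^2.
\]
\end{itemize}
\end{theorem}

Let us call a fit \emph{as accurate as the geometric fit} if on every
compact subset of $M$ its risk is at most that of $\hT$ for all small
$\sigma$. The two theorems and \eqref{georisk} give

\begin{corollary}
Let $n\ge4$ and $p>0$. A fit that is as accurate as the geometric fit
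and has $E\,R(T)^p<\infty$ under \eqref{model} exists if and only if
$p<(3n-5)/4$. The same is true for $|\bc(T)|$.
\end{corollary}

\section{Historical remarks}
\label{secH}

The problem of moments in EIV regression goes back to Anderson 1976,
who found that the slope of the orthogonal regression line has no mean.
Chernov 2009 proved the analogous fact for circles. He also proposed
comparing the geometric and Delogne--K{\aa}sa fits in the way Anderson
had compared estimates of a slope, and that discussion is the source of
our question.

The other results we know on moments of circle fits also concern
particular algorithms. Zelniker and Clarkson 2006 showed that, for
Gaussian errors, the Delogne--K{\aa}sa center has a mean when $n>3$ and
a variance when $n>4$. Al-Sharadqah, Chernov and Huang 2013 extended
Chernov's theorem to the algebraic fits of Pratt, Taubin and others.
Theorem~\ref{T1} covers every fit of a given accuracy. Theorem~\ref{T2}
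shows that accuracy alone does not force an infinite mean. Indeed,
$p(2)>1$ for $n>3$ and $p(2)>2$ for $n>4$. Thus $T_{2,\lambda}$ has a
mean and a variance at exactly the sample sizes found by Zelniker and
Clarkson.

The term $3\sigma^2$ corresponds to the Cram\'er--Rao bound of Kanatani
1998 and Chernov and Lesort 2004. It is known that the geometric fit
can be improved at the next order by reducing its bias, which was
computed by Berman 1989. See Al-Sharadqah and Chernov 2009, Rangarajan
and Kanatani 2009, and Al-Sharadqah 2014. Those papers compare moments
of Taylor approximations at a fixed true circle. Our construction
includes such a bias correction, but Theorem~\ref{T2}(c) concerns the
actual risk and remains uniform as the arc becomes straight.

There are related results in econometrics. Fuller 1977 modified a
maximum likelihood estimate so as to obtain moments and improve its
higher order behavior at a fixed slope. Andrews and Armstrong 2017
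proved that unbiased instrumental variables estimates have no moments
of order above one. The constraint in Theorem~\ref{T1} is of another
kind: the risk must stay small up to the set on which the parameter
becomes infinite.

Our tools are classical. The lower bound uses the integration by parts
behind the van Trees inequality (Gill and Levit 1995). We keep the
square term that is normally discarded, as is done in the study of
admissibility and second order minimaxity (Brown 1971, Levit 1980,
Bickel 1981). The upper bound uses the identity of Stein 1981.

\section{Methodological issues}
\label{secM}

From now on
\[
   m=n-3,\qquad \alpha=1+\gamma/6,\qquad \beta=1+\gamma/2.
\]
Note that $p(\gamma)=1+m/\alpha$, $3\alpha=\beta+2$ and
$2\beta=2+\gamma$.

\medskip\textbf{Where the exponent comes from.} This paragraph is
informal. To avoid large radii, a fit must move small curvatures away
from zero. Suppose it empties a gap of width $\eps$ when the residuals
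are of size $\sigma$. The affected data form a slab of volume about
$\eps\sigma^m$, and the radius on that slab is about $1/\eps$.

If the true curvature is $O(\sigma)$, the gap raises the risk by a
fraction of order $(\eps/\sigma)^3$. This loss can be cancelled by
shifting all curvatures \emph{toward} zero by about
$\sigma(\eps/\sigma)^3$. The shift costs a fraction $(\eps/\sigma)^6$
elsewhere. Equating this to $\sigma^\gamma$ gives $\eps=\sigma^\alpha$,
and the slab has volume $\eps^{p(\gamma)}$.

\medskip\textbf{Algebraic parameters.} Following Pratt 1987, let $\cP$
be the space of polynomials $P(z)=A|z|^2+B\cdot z+D$ on $\RR^2$. We fix
a norm $|P|$ on $\cP$, and define a symmetric bilinear form by
\[
   [P,P]=|B|^2-4AD=|\nabla P|^2-4AP.
\]
Every contour is the zero set of exactly two \emph{normalized}
polynomials $\pm P$, those with $[P,P]=1$. The signed curvature is
$\kappa=2A$, and $R=1/|\kappa|$. The signed distance $d=d(z,P)$ from
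$z$ to the contour satisfies
\begin{equation}\label{Pd}
   P(z)=d+Ad^2,\qquad d=\frac{2P(z)}{1+|\nabla P(z)|}.
\end{equation}
For any $P$ with $[P,P]>0$ we define $d(z,P)$ by normalizing $P$ first.
This function is smooth wherever $\nabla P(z)\ne0$.

\medskip\textbf{A modified geometric fit.} Let $n\ge4$ and
$0<\lambda\le1/(2n^2)$. The geometric fit always exists (Chernov and
Lesort 2005). Suppose it is unique, and is a circle whose center is not
a data point. Let $y_i$ be its point nearest to $x_i$, let $\bar y$ be
the centroid of $y=(y_1,\dots,y_n)$, and put
\[
   r=|X-y|,\qquad s=s(y),\qquad q(z)=|z-\bar y|^2-s^2.
\]
If in addition $s>0$ and $r\le s$, we call $X$ \emph{regular}.

Let $\hP$ be a normalized polynomial of $\hT$, with curvature $\kappa$,
and set $k=\kappa s$, $\varrho=r/s$. Since $\sum\hP(y_i)=0$, we have
\[
   \hP(z)=\frac{k}{2s}\,q(z)+\hat B\cdot(z-\bar y),
   \qquad |\hat B|^2+k^2=1.
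\]
For regular $X$ we define $T_{\gamma,\lambda}(X)$ as the zero set of
$\hP+Q$, where
\begin{align}
   Q&=\frac{\psi}{2s}\,q+\frac{\kappa r^2}{2n},\label{Q}\\
   \psi&=\sgn(k)\Bigl[\bigl(\lambda\varrho^\alpha-|k|\bigr)_+
         -n^3\lambda^3\varrho^\beta\Bigr]-\lambda^2\varrho^2k.\label{psi}
\end{align}
The two terms in square brackets are the gap and the shift described
above. The constant term of $Q$ corrects the bias of the radius. The
last term of $\psi$ provides a gain on straight arcs, where that bias
vanishes.

For other $X$ we take the circle centered at the centroid of the data,
with radius $\delta=\max|x_i-x_j|$ (any circle if $\delta=0$). The fit
does not depend on the sign of $\hP$, and it commutes with similarities
when $\delta>0$. It is Borel because the regular set and the map $\hT$
on it are semialgebraic.

Let us check that $\hP+Q$ defines a circle. Put $\tilde k=k+\psi$.
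Since $|k|\le1$, $\varrho\le1$ and $1\le\alpha\le\beta$, we have
$|\psi|\le2\lambda\varrho\le1/16$ and
$|\tilde k|\ge\frac12\max(|k|,\lambda\varrho^\alpha)$. Moreover,
\[
   [\hP+Q,\hP+Q]=1-k^2+\tilde k^2-k\tilde k\varrho^2/n\in[1/2,3/2].
\]
So we do get a circle, and
\begin{equation}\label{Rbound}
   R(T_{\gamma,\lambda})\le\frac{4s}{\max(|k|,\lambda\varrho^\alpha)}.
\end{equation}
By \eqref{Pd} it passes within $2s$ of $\bar y$. Comparison of $\hT$
with a line through $x_1$ gives $r\le\sqrt n\,\delta$, hence
$s\le2\delta$ and $|\bar y-x_1|\le2\delta$. Therefore, whenever
$\delta>0$,
\begin{equation}\label{near}
   \dist(x_1,T_{\gamma,\lambda})\le6\delta.
\end{equation}

\medskip\textbf{Scope.} Our risk comparisons are asymptotic. We do not
claim that $T_{2,\lambda}$ beats $\hT$ for all $\mu$ at one fixed
$\sigma$. The new fit jumps where $k$ changes sign. Finally, it matters
that $\sigma$ is unknown, since otherwise one could cap the radius at a
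large power of $1/\sigma$.

\section{Proof of Theorem 1}
\label{secL}

We begin with some geometry that is needed for both theorems.

\medskip\textbf{The manifold $M$.} Evaluation at three distinct points
maps $\cP$ onto $\RR^3$, because some contour passes through any two of
them and misses the third. Hence for $y\in M$ the polynomials vanishing
at all the $y_i$ are the multiples of one normalized polynomial $P_y$.
We choose its sign locally so that it is smooth in $y$, and write
$\kappa(y)$ for its curvature. Let $\bn_i=\nabla P_y(y_i)$ and $\bt_i$
be the unit normal and a unit tangent at $y_i$.

Locally $M$ is given by $m$ independent equations, which say that $m$
of the points lie on the contour through the other three. So $M$ is a
smooth submanifold of $\RR^{2n}$ of codimension $m$. The space
\[
   W_y=\{(Q(y_1),\dots,Q(y_n)):Q\in\cP\}\subset\RR^n
\]
has dimension $3$. Let $\Pi$ be the orthogonal projection onto it.
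Differentiating $P_y(y_i)=0$ and counting dimensions, we find that the
tangent space of $M$ at $y$ is
\begin{equation}\label{tangent}
   \{(w_i\bn_i+v_i\bt_i)_{i=1}^n: w\in W_y,\ v\in\RR^n\}.
\end{equation}
The same differentiation shows that along the tangent vector
$H_Q=(-Q(y_i)\bn_i)_{i=1}^n$, $Q\in\cP$, the derivative of $P_y$ is
\begin{equation}\label{Pdot}
   Q-[Q,P_y]\,P_y.
\end{equation}
For a tangent field $F$ we write $Ff$ for the derivative of a function
$f$ along $F$, and $\dv F$ for the divergence on $M$.

Define $a(y)\in W_y$ by requiring that $\sum a_iQ(y_i)$ be twice the
leading coefficient of $Q$ whenever $[Q,P_y]=0$. This vector is smooth
in $y$. It is nonzero, as one sees from $Q=|z-y_1|^2$, for which
$[Q,P_y]=-2P_y(y_1)=0$. By \eqref{Pdot}, the gradient of $\kappa$ on
$M$ is nonzero too.

\begin{lemma}\label{Lstab}
Let $\mu$ range over a compact subset of $M$. Let $P$ be normalized and
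$\bd=(d(\mu_i,P))_{i=1}^n$. If $|\bd|$ is small enough, then, after
changing the sign of $P$ if necessary,
\[
   |P-P_\mu|=O(|\bd|),\qquad
   \kappa(P)=\kappa(\mu)+\la a(\mu),\bd\ra+O(|\bd|^2).
\]
\end{lemma}

\begin{proof}
Write $P=bP_\mu+Q$ with $[Q,P_\mu]=0$. Since $Q(\mu_i)=P(\mu_i)$,
\eqref{Pd} gives $|Q|\le C(|\bd|+|P||\bd|^2)$. Since $b^2=1-[Q,Q]$, we
have $|P|\le C(1+|Q|)$. For small $|\bd|$ it follows that
$|Q|=O(|\bd|)$ and, with the right sign, $b=1+O(|\bd|^2)$. Now
\eqref{Pd} gives $Q(\mu_i)=d_i+O(|\bd|^2)$, and we apply the definition
of $a$.
\end{proof}

\textbf{The geometric fit near $M$.} Let $X=\mu+e$ with $|e|$ small. The
nearest points $y_i$ of any best contour satisfy $|X-y|\le|e|$. Hence
$|y-\mu|\le2|e|$ and $y\in M$. Thus $y$ is the point of $M$ nearest to
$X$, which is unique and smooth in $X$ by the tubular neighborhood
theorem. If $e^\top$ and $e^\perp$ are the tangent and normal components
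of $e$ at $\mu$, then
\begin{equation}\label{lin}
   y=\mu+e^\top+O(|e|^2),\qquad r=|X-y|=|e^\perp|+O(|e|^2).
\end{equation}
Put $\nu_i=\bn_i\cdot e_i$, with $\bn_i$ and $\Pi$ taken at $\mu$. By
\eqref{tangent} and \eqref{lin}, $L(\hT,\mu)$ is a smooth function of
$e$ whose Taylor expansion begins with $|\Pi\nu|^2$. This term has mean
$3\sigma^2$, and the cubic term has mean zero. Since
$L(\hT,\mu)\le4|e|^2$ for all $e$, we obtain \eqref{georisk}.

\medskip We now prove the theorem. The constants $c,C>0$ do not depend
on $\sigma$, which is assumed small.

\medskip\textbf{Localization.} Fix a small $c_1>0$ and a circle $T^1$ of
finite radius with $L(T^1,\mu^0)^{1/2}\le c_1/3$. Shrink the given
neighborhood $U$ of $\mu^0$ so that $|\mu-\mu^0|\le c_1/3$ on $U$.
Whenever $L(T(X),\mu^0)^{1/2}>c_1$, replace $T(X)$ by $T^1$. This does
not increase the loss at any $\mu\in U$, because $L^{1/2}$ is
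$1$-Lipschitz in $\mu$. It creates no large radii either.

We may therefore assume that $L(T(X),\mu^0)\le c_1^2$ for all $X$. Then
$|\bc(T)|\ge R(T)-C$, so it suffices to treat the radius. Let $P=P(X)$
be the normalized polynomial of $T(X)$ that is close to $P_{\mu^0}$. If
$c_1$ is small, Lemma~\ref{Lstab} applies with this sign to all
$\mu\in U$, and $d_i=d(\mu_i,P)$ is smooth in $\mu\in U$.

\medskip\textbf{A prior distribution.} Put
\[
   \eps=\sigma^\alpha,\qquad \omega=\sigma^{1-\gamma/2},
   \qquad\text{so that}\quad \eps\le\sigma\le\omega\le1,\quad
   \eps^3=\omega\sigma^{2+\gamma}.
\]
Let $\chi_0$ be a smooth function with compact support in $U$, equal to
$1$ near $\mu^0$. Let $\chi_1$ be a smooth function with compact support
in $\RR$, equal to $1$ on $[-1,1]$. Draw $\mu$ from the density $\pi$ on
$M$ proportional to $\chi_0(\mu)^2\chi_1(\kappa(\mu)/\omega)^2$, and
then draw $X$ from \eqref{model}. Until the last paragraph of this
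section, $E$ and $\Pr$ refer to this joint law.

Since $\nabla\kappa\ne0$, the normalizing integral is of order $\omega$.
Consequently
\begin{equation}\label{prior}
   \pi\le C/\omega,\qquad E|\nabla\log\pi|^2\le C/\omega^2,\qquad
   \Pr(|\kappa(\mu)|\le\sigma)\ge c\sigma/\omega.
\end{equation}
Collinear configurations have probability zero, so the hypothesis gives
$E|\bd|^2\le3\sigma^2+C\sigma^{2+\gamma}$.

\medskip\textbf{Integration by parts.} We claim that
\begin{equation}\label{rigid}
   E|\bd+\Pi\nu|^2\le C\sigma^{2+\gamma}.
\end{equation}
The fields $V_j=(\Pi_{ij}\bn_i)_{i=1}^n$, $1\le j\le n$, are tangent to
$M$, and $\la V_j,e\ra=(\Pi\nu)_j$. Let $S_j=\dv V_j+V_j\log\pi$, and
let $\phi_\sigma$ be the density of $e$. For fixed $X$, the divergence
of the field $d_j\,\pi(\mu)\,\phi_\sigma(X-\mu)V_j$ has integral zero
over $M$. Summing over $j$ and integrating over $X$, we get
\[
   E\la\bd,\Pi\nu+\sigma^2S\ra=-\sigma^2E\sum_jV_jd_j.
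\]
Here $V_jd_j=\Pi_{jj}\,\bn_j\cdot\nabla d(\mu_j,P)$. By
Lemma~\ref{Lstab}, the two unit vectors in this product differ by
$O(|\bd|)$. As $\Pi$ has trace $3$, we have
$\sum V_jd_j=3+O(|\bd|^2)$.

Given $\mu$, the vector $\nu$ is $N(0,\sigma^2I_n)$, so
$E|\Pi\nu+\sigma^2S|^2=3\sigma^2+\sigma^4E|S|^2$. Expanding the square
gives
\[
   E|\bd+\Pi\nu+\sigma^2S|^2
   =E|\bd|^2-3\sigma^2+\sigma^4E|S|^2+O(\sigma^2E|\bd|^2).
\]
By \eqref{prior}, $\sigma^4E|S|^2\le C\sigma^4/\omega^2
=C\sigma^{2+\gamma}$. This proves \eqref{rigid}.

\medskip\textbf{Data with small fitted curvature.} Consider the event
\[
   \cE=\bigl\{\,|\kappa(\mu)-\la a(\mu),\nu\ra|\le\eps,\ \
   |e|\le C_0\sigma\,\bigr\}.
\]
Given $\mu$, we have $\la a,\nu\ra=|a|\sigma Z$, where $\sigma Z$ is
the component of $e$ along a unit vector. If $|\kappa(\mu)|\le\sigma$,
the first condition places the standard normal variable $Z$ in an
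interval of length $2\eps/(|a|\sigma)$ inside $[-2/|a|,2/|a|]$. The rest
of $e$ is independent of $Z$. So for a large fixed $C_0$ the conditional
probability of $\cE$ is at least $c\eps/\sigma$. By \eqref{prior},
$\Pr(\cE)\ge c\eps/\omega$.

On the other hand, \eqref{rigid} gives
\[
   \Pr\bigl(|\bd+\Pi\nu|>K\eps\bigr)\le
   \frac{C\sigma^{2+\gamma}}{K^2\eps^2}=\frac{C}{K^2}\cdot\frac\eps\omega.
\]
Fix $K$ so large that this is at most $\frac12\Pr(\cE)$, and remove this
event from $\cE$. On what remains, $|\bd|\le C\sigma$. Since
$\la a,\Pi\nu\ra=\la a,\nu\ra$, Lemma~\ref{Lstab} gives there
\[
   |\kappa(P)|\le\eps+K|a|\eps+C\sigma^2\le C_1\eps.
\]
Thus $X$ falls with probability at least $c\eps/\omega$ into the set
\[
   \Omega_\eps=\{X:\ |X-\mu^0|\le1,\ R(T(X))\ge1/(C_1\eps)\}.
\]

Since $M$ has codimension $m$, the marginal density of $X$ is at most
\[
   \frac C\omega\int_U\phi_\sigma(X-\mu)\,d\mu\le\frac{C}{\omega\sigma^m}.
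\]
Hence the Lebesgue measure of $\Omega_\eps$ is at least
$c\eps\sigma^m=c\eps^{p(\gamma)}$. The fit does not depend on $\sigma$,
so this holds for all small $\eps$. A continuous positive density is
bounded below on the ball $|X-\mu^0|\le1$, and the theorem follows. \qed

\section{Proof of Theorem 2}
\label{secU}

Write $T=T_{\gamma,\lambda}$ and $p=p(\gamma)$. Lemmas~\ref{Lvol} and
\ref{Lgap} below are proved in the Appendix.

\medskip\textbf{Tails.} We need a volume estimate that holds even when
the data points cluster.

\begin{lemma}\label{Lvol}
For $n\ge4$ there are $h_0,C>0$ with the following property. Let
$0<h^3\le\eps\le h\le h_0$, $x_1=(0,0)$ and $x_2=(1,0)$. Consider the
points $(x_3,\dots,x_n)$ such that $X$ has diameter $1$ and some best
contour is a circle with $|\kappa|\le\eps$ and $r\le h$. They form a set
of volume at most $C\eps h^m$.
\end{lemma}

Let $c>0$ be small. By Markov's inequality, $\Pr(\delta>ct)=O(t^{-p})$.
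Suppose that $0<\delta\le ct$ and $R(T)>t$. Then $X$ is regular. From
\eqref{Rbound} and $s\le2\delta$ we get
\[
   |\kappa|\delta\le\eps:=4\delta/t,\qquad
   r/\delta\le h:=2(2\eps/\lambda)^{1/\alpha}.
\]
As $1\le\alpha<3$, we have $h^3\le\eps\le h\le h_0$ if $c$ is small
enough.

Condition on a pair $x_i,x_j$, and consider the event that this pair
realizes the diameter and the above inequalities hold. After rescaling,
Lemma~\ref{Lvol} confines the other points to a set of volume at most
$C\delta^{2n-4}(\delta/t)^p$, where $\delta=|x_i-x_j|$. Their joint
density is bounded, so
\[
   \Pr(R(T)>t,\ \delta\le ct)\le Ct^{-p}\sum_{i<j}E|x_i-x_j|^{2n-4+p}.
\]
The sum is finite because $p\le n-2$. Finally,
$|\bc(T)|\le R(T)+|x_1|+6\delta$ by \eqref{near}. This proves (a).

\medskip\textbf{Conventions for (b) and (c).} Let $\mu$ range over a
compact subset of $M$. By rescaling $\mu$ and $\sigma$ we may assume
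$s(\mu)=1$. Choose the sign of $P_y$ near $\mu$ so that
$\kappa_0=\kappa(\mu)\in[0,1]$. Constants written $C_n$ depend on $n$
only. Estimates written with $O$ or $o$ are uniform in $\mu$, but may
depend on the compact set, $\gamma$ and $\lambda$.

Let $\ell=\log(1/\sigma)$ and $\cG=\{|e|\le\sigma\ell\}$, and let $E'$
denote expectation restricted to $\cG$. By \eqref{near}, the complement
of $\cG$ contributes $O(\sigma^{10})$ to the risk of $T$. The same holds
for $\hT$, and for the mean of any variable bounded by a polynomial in
$|e|$. For small $\sigma$ the data are almost surely regular on $\cG$;
here $\kappa(y)\ne0$ almost surely because $\nabla\kappa\ne0$.

Put $\rho=|e^\perp|/\sigma$. It is independent of $e^\top$, and $\rho^2$
has the $\chi^2$ distribution with $m$ degrees of freedom.

\medskip\textbf{Two vector fields.} The correction \eqref{Q} involves
the tangent fields $N=(\bn_i)_{i=1}^n=H_{-1}$ and $Y=H_q$. They are
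orthogonal, since $\sum q(y_i)=0$. Also $|N|^2=n$ and $|Y|\le ns^2$. We
have $[1,P_y]=-\kappa$ and $[q,P_y]=2\kappa s^2$, so \eqref{Pdot} gives
\[
   N\kappa=-\kappa^2,\qquad Y\kappa=2(1-\kappa^2s^2).
\]

To find the divergence of a tangent field $(f_i\bn_i)$, use an
orthonormal basis adapted to \eqref{tangent}. Sliding $y_j$ along the
contour contributes $\kappa f_j$. Each of the three directions
$(w_i\bn_i)$ contributes $\sum w_i\dot f_i$, where the dot is the
derivative in that direction, because $\dot\bn_i\perp\bn_i$. Thus
$\dv N=n\kappa$. At $\mu$ the functions $q(y_i)=|y_i-\bar y|^2-s^2$ and
their gradients in $\RR^{2n}$ are bounded by $C_n$, so
$|\dv Y|\le C_n$. Also $|Ys|\le|Y|\le n$ there. Therefore, at $\mu$,
\begin{equation}\label{divs}
\begin{gathered}
   \dv(\kappa N)=(n-1)\kappa_0^2,\qquad
   \dv(\kappa s^{-2}Y)\ge2-C_n\kappa_0,\\
   |\dv(s^{-1-\beta}Y)|\le C_n.
\end{gathered}
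\end{equation}

For a smooth tangent field $F$ and $1<\theta\le2$ we have
\begin{equation}\label{stein}
   E'\bigl[r^\theta\la F(y),e\ra\bigr]
   =\sigma^{2+\theta}E(\rho^\theta)\dv F(\mu)+O(\sigma^{3+\theta}).
\end{equation}
Indeed, $X\mapsto r^\theta F(y)$ is a $C^1$ field near $\mu$ in
$\RR^{2n}$. The gradient of $r^\theta$ is parallel to $X-y$, hence
orthogonal to $F(y)$. The derivative of $X\mapsto y$ is the tangent
projection at $\mu$, up to $O(|e|)$. So this field has divergence
$r^\theta(\dv F(\mu)+O(|e|))$ in $\RR^{2n}$. Multiply it by a smooth
cutoff equal to $1$ near $\mu$, and integrate by parts against the
Gaussian density. Together with \eqref{lin}, this gives \eqref{stein}.

\medskip\textbf{Expansion of the loss.} We work on $\cG$, where
$|Q|=O(|e|)$. Take $\bn_i,\bt_i,\kappa$ at $y$. Let $u_i=\mu_i-y_i$, and
let $\mu_i^\circ$ be the point of $\hT$ nearest to $\mu_i$. Then
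\begin{align*}
   d(\mu_i,\hP)&=\bn_i\cdot u_i+\tfrac12\kappa(\bt_i\cdot u_i)^2+O(|e|^3),\\
   d(\mu_i,\hP+Q)&=d(\mu_i,\hP)+Q(\mu_i^\circ)+O(|Q|^2),\\
   \mu_i^\circ&=y_i+(\bt_i\cdot u_i)\bt_i+O(|e|^2).
\end{align*}
The first line follows from \eqref{Pd}. The second holds because adding
$Q$ displaces the contour by $-Q$ along its normal, to first order.
Since $H_Q\perp X-y$, we have $\sum Q(y_i)\,\bn_i\cdot u_i=\la H_Q,e\ra$.
Hence
\begin{equation}\label{loss}
   L(T,\mu)-L(\hT,\mu)=\Lambda(Q)+|H_Q|^2+O(|Q||e|^3+|Q|^2|e|),
\end{equation}
where $\Lambda$ is the linear form
\begin{align*}
   \Lambda(Q)=2\la H_Q,e\ra
   &+\sum_i\kappa\,Q(y_i)(\bt_i\cdot u_i)^2\\
   &+2\sum_i(\bn_i\cdot u_i)(\bt_i\cdot u_i)\,\bt_i\cdot\nabla Q(y_i).
\end{align*}
Since $|y-\mu|\le2|e|$ and $s=1+O(|e|)$, we have
\begin{equation}\label{Lq}
   \Bigl|\Lambda\Bigl(\frac{q}{2s}\Bigr)-\frac{\la Y(y),e\ra}{s}\Bigr|
   \le C_n|e|^2,\qquad
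   |H_Q|^2\le\frac{\kappa^2r^4}{4n}+\frac{n^2s^2\psi^2}{4}.
\end{equation}

The bound $|\psi|\le2\lambda\varrho$ shows that \eqref{loss} is at most
$C_n\lambda|e|^2+O(|e|^3)$. With \eqref{georisk}, this proves (b) for
$\gamma=0$.

\medskip\textbf{The case $\gamma>0$.} Put $\eta=n^3\lambda^3$ and
\[
   G=\sgn(k)(\lambda\varrho^\alpha-|k|)_+,\qquad
   J=2\eta\varrho^\beta\,\mathbf 1_{\{k<0\}}.
\]
Then $Q=Q_0+Q_1+Q_2+Q_3$, where
\[
   Q_0=\frac{\kappa r^2}{2n},\quad
   Q_1=-\lambda^2\varrho^2k\,\frac q{2s},\quad
   Q_2=-\eta\varrho^\beta\frac q{2s},\quad
   Q_3=(G+J)\frac q{2s}.
\]
We have $|\psi-G|\le\lambda^2\varrho^2+\eta\varrho^\beta$, and so
$|Q|=O(|G|+|e|^\beta)$. Since $\beta\le2$ and
$|G||e|^3\le G^2|e|+|e|^5$, the remainder in \eqref{loss} is
$O(G^2|e|+|e|^{2\beta+1})$. Using $\psi^2\le2G^2+2(\psi-G)^2$, we obtain
for small $\sigma$
\begin{align}
   \cR_\sigma(T,\mu)-\cR_\sigma(\hT,\mu)
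   &\le E'\Bigl[\Lambda(Q_0)+\frac{\kappa^2r^4}{4n}\Bigr]
     +E'\Lambda(Q_1)+E'\Lambda(Q_2)\label{split}\\
   &\quad+E'\bigl[\Lambda(Q_3)+n^2G^2\bigr]
     +C_n\lambda^4\sigma^{2\beta}+O(\sigma^{2\beta+1}).\nonumber
\end{align}

For the first term we use \eqref{divs} and \eqref{stein}. By
\eqref{lin} and the independence of $e^\top$ and $e^\perp$, we also have
\[
   E'\Bigl[r^2\sum(\bt_i\cdot u_i)^2\Bigr]=mn\sigma^4+O(\sigma^5),\qquad
   E'r^4=m(n-1)\sigma^4+O(\sigma^5).
\]
So the first term equals
\[
   m\kappa_0^2\sigma^4\Bigl(-\frac{n-1}{n}+\frac12+\frac{n-1}{4n}\Bigr)
   +O(\sigma^5)=-\frac{m^2}{4n}\,\kappa_0^2\sigma^4+O(\sigma^5).
\]
For the next two terms, \eqref{divs}, \eqref{stein} and \eqref{Lq} give
\begin{align*}
   E'\Lambda(Q_1)&\le-\lambda^2(2m-C_n\kappa_0)\sigma^4+O(\sigma^5),\\
   E'\Lambda(Q_2)&\le C_n\lambda^3\sigma^{2+\beta}+O(\sigma^{3+\beta}).
\end{align*}
In the fourth term the shift pays for the gap:

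\begin{lemma}\label{Lgap}
If $0<\gamma\le2$, then
$E'[\Lambda(Q_3)+n^2G^2]\le O(\sigma^{10})$.
\end{lemma}

We insert these estimates in \eqref{split}. The terms containing
$\kappa_0$ form a concave quadratic polynomial in $\kappa_0$, whose
maximum is at most $C_n\lambda^4\sigma^4$. Since $2\beta=2+\gamma$ and
$\beta\le2$, we arrive at
\[
   \cR_\sigma(T,\mu)-\cR_\sigma(\hT,\mu)\le
   -2m\lambda^2\sigma^4+C_n\lambda^3\sigma^{2+\gamma}+O(\sigma^{3+\gamma}).
\]
With \eqref{georisk}, this proves (b). If $\gamma=2$ and
$C_n\lambda\le1/2$, the right side is at most $-\lambda^2\sigma^4$ for
small $\sigma$. Undoing the rescaling gives (c). \qed

\section*{Appendix}

\textbf{Proof of Lemma~\ref{Lvol}.} Here all constants depend on $n$
only. Write $x_i=(\xi_i,\zeta_i)$. Since the diameter is $1$, we have
$0\le\xi_i\le1$. Let $P=A|z|^2+B_1\xi+B_2\zeta+D$ be a normalized
polynomial of the circle, and let $d_i=d(x_i,P)$. Then $A=O(\eps)$,
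$|d_i|\le h$, and $P(x_i)=O(h)$ by \eqref{Pd}.

The cases $i=1,2$ give $D=O(h)$ and $B_1=O(h)$. By normalization we may
take $B_2=1+O(h^2)$. It follows that $\zeta_i=O(h)$ and, since
$h^3\le\eps$,
\begin{equation}\label{di}
   d_i=\zeta_i+B_1\xi_i+D+O(\eps).
\end{equation}
The normal $\bn_i$ is parallel to $\nabla P(x_i)$, so its first
component is $O(h)$. Hence $y_i=x_i-d_i\bn_i=(\xi_i+O(h^2),O(h))$.

Differentiating $L$ with respect to the radius and the center gives
$\sum d_i=0$ and $\sum d_i\bn_i=0$. On a circle, every $Q\in\cP$ is an
affine function of the normal. Therefore
\begin{equation}\label{normal}
   \sum d_iQ(y_i)=0\qquad\text{for all }Q\in\cP.
\end{equation}

Choose $a_0,a_1$ so that the vector $v$ with entries
$v_i=\xi_i^2-a_1\xi_i-a_0$ satisfies $\sum v_i=\sum v_i\xi_i=0$. It
depends only on the abscissas, and $|v|\le\sqrt n$. The entries
$v_1,v_2$ show that $a_0,a_1=O(1)$. Apply \eqref{normal} to
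$Q=|z|^2-a_1\xi-a_0$, for which $Q(y_i)=v_i+O(h^2)$. This gives
$\sum v_id_i=O(h^3)$. By \eqref{di} and $\zeta_1=\zeta_2=0$,
\[
   \sum_{i\ge3}v_i\zeta_i=O(\eps|v|+h^3).
\]

The two orthogonality relations express $v_1,v_2$ through
$v_3,\dots,v_n$ with bounded coefficients. So $|(v_3,\dots,v_n)|\ge
c|v|$. For fixed abscissas with $v\ne0$, the point
$(\zeta_3,\dots,\zeta_n)\in\RR^{m+1}$ therefore lies in a ball of radius
$O(h)$ and in a slab of width $O(\eps+h^3/|v|)$. This set has volume at
most $C\eps h^m(1+1/|v|)$.

It remains to integrate $1/|v|$ over the abscissas. The identity
\[
   \xi_i(1-\xi_i)=(1-\xi_i)v_1+\xi_iv_2-v_i
\]
shows that $|v|$ is at least a constant times the distance from
$(\xi_3,\dots,\xi_n)$ to the nearest vertex of $[0,1]^{n-2}$. Since
$n-2\ge2$, the integral is finite. \qed

\bigskip\noindent\textbf{Proof of Lemma~\ref{Lgap}.} On $\cG$ we have
$k=\kappa_0+O(\sigma\ell)$ and $\varrho\le2\sigma\ell$. If
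$\kappa_0>\sigma\ell^2$ and $\sigma$ is small, then $G=J=0$ on $\cG$.
So assume that $0\le\kappa_0\le\sigma\ell^2$.

Regard $k=\kappa s$ as a function on $M$. Let $g=|\nabla k(\mu)|$ and
$\tau=(Yk)(\mu)$. Then
\[
   \tau=2(1-\kappa_0^2)+\kappa_0\,Ys=2+o(1),\qquad \tau\le ng.
\]
So $g$ is bounded above and below, and $\tau/(2g^2)\le n^2$.

The variable $k^*=\kappa_0+\la\nabla k(\mu),e\ra$ is
$N(\kappa_0,g^2\sigma^2)$ and is independent of $\rho$. Let $f$ be its
density, $f_0=f(0)$, and $b=(\sigma\ell)^\alpha$. Then
\begin{equation}\label{flat}
   f(x)=f_0(1+o(1))\ \text{ for }|x|\le b,\qquad
   \Pr(k^*<0)=O(\sigma f_0).
\end{equation}
Both follow from $f(x)/f_0=\exp((x\kappa_0-x^2/2)/(g\sigma)^2)$, the
first because $\alpha>1$ and the second because $\kappa_0\ge0$.

\emph{Linearization.} Define $G^*$ and $J^*$ like $G$ and $J$, with
$(k^*,\sigma\rho)$ in place of $(k,\varrho)$. By \eqref{lin}, on $\cG$
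we have
\[
   |k-k^*|+|\varrho-\sigma\rho|\le\Delta:=C\sigma^2\ell^2=o(b).
\]
Thus, on $\cG$, the variables $G$ and $G^*$ are bounded by $b$ in
absolute value and vanish unless $|k^*|\le b$. The signs of $k$ and
$k^*$ agree unless $|k^*|\le\Delta$. When they agree,
$|G-G^*|=O(\Delta)$ and
$|J-J^*|=O((\sigma\ell)^{\beta-1}\Delta)\mathbf 1_{\{k^*<0\}}$.

Write $\lesssim$ for an inequality up to a constant factor and a power
of $\ell$. From these observations and \eqref{flat},
\begin{gather*}
   E'|G-G^*|\lesssim\sigma^{\alpha+2}f_0,\qquad
   E'|J-J^*|\lesssim\sigma^{\beta+2}f_0,\\
   E'(|G|+J)\lesssim(\sigma^{2\alpha}+\sigma^{\beta+1})f_0.
\end{gather*}
Let $\Xi=\la Y(\mu),e\ra$. By \eqref{Lq},
$\Lambda(Q_3)=(G+J)(\Xi+O(|e|^2))$. Also
$|G^2-G^{*2}|\le2b|G-G^*|$. So replacing $\Lambda(Q_3)+n^2G^2$ by
\[
   \Psi=(G^*+J^*)\,\Xi+n^2G^{*2}
\]
changes its restricted expectation by
$\lesssim(\sigma^{\alpha+3}+\sigma^{\beta+3}+\sigma^{2\alpha+2})f_0$.
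All three exponents exceed $3\alpha$, since $\alpha\le4/3$ and
$\beta+2=3\alpha$. Enlarging $\cG$ to the event $\{\rho\le\ell\}$, we
get
\begin{equation}\label{reduce}
   E'[\Lambda(Q_3)+n^2G^2]
   =E\bigl[\Psi\,\mathbf 1_{\{\rho\le\ell\}}\bigr]
   +o(\sigma^{3\alpha})f_0+O(\sigma^{10}).
\end{equation}

\emph{The Gaussian calculation.} The pair $(\Xi,k^*)$ is Gaussian, has
covariance $\tau\sigma^2$, and is independent of $\rho$. Hence
\[
   E(\Xi\mid k^*=x,\rho)=\tau(x-\kappa_0)/g^2=-\tau\sigma^2f'(x)/f(x).
\]
Fix $\rho\le\ell$. Integration over $x<0$ gives
\[
   E(J^*\Xi\mid\rho)=-2\tau\eta\,\sigma^{3\alpha}\rho^\beta f_0.
\]
As a function of $x$, $G^{*2}/2$ is Lipschitz, has compact support, and
has derivative $-G^*$ for $x\ne0$. Also $-f''\le f/(g\sigma)^2$.
Therefore
\[
   E(G^*\Xi\mid\rho)=-\tau\sigma^2\!\int G^*f'
   =-\frac{\tau\sigma^2}{2}\int G^{*2}f''\le n^2\!\int G^{*2}f.
\]
By \eqref{flat},
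$\int G^{*2}f=\frac23\lambda^3(\sigma\rho)^{3\alpha}f_0(1+o(1))$,
uniformly in $\rho\le\ell$.

Finally, $E\rho^{3\alpha}=E\rho^{\beta+2}=(m+\beta)E\rho^\beta\le
nE\rho^\beta$. Recalling that $\eta=n^3\lambda^3$ and $\tau=2+o(1)$, we
find that \eqref{reduce} is at most
\[
   n^3\lambda^3\,E(\rho^\beta)\,\sigma^{3\alpha}f_0
   \Bigl(\frac43-4+o(1)\Bigr)+O(\sigma^{10}).
\]
The first term is negative for small $\sigma$. \qed

\bigskip
\centerline{\sc References}

\medskip\noindent
Al-Sharadqah A (2014) Further statistical analysis of circle fitting.
\emph{Electron. J. Statist.}, \textbf{8}, 2741--2778.

\medskip\noindent
Al-Sharadqah A and Chernov N (2009) Error analysis for circle fitting
algorithms. \emph{Electron. J. Statist.}, \textbf{3}, 886--911.

\medskip\noindent
Al-Sharadqah A, Chernov N and Huang Q (2013) Errors-In-Variables
regression and the problem of moments. \emph{Braz. J. Probab. Stat.},
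\textbf{27}, 401--415.

\medskip\noindent
Anderson T W (1976) Estimation of linear functional relationships:
approximate distributions and connections with simultaneous equations
in econometrics. \emph{J. R. Statist. Soc. B}, \textbf{38}, 1--36.

\medskip\noindent
Andrews I and Armstrong T B (2017) Unbiased instrumental variables
estimation under known first-stage sign. \emph{Quant. Econ.},
\textbf{8}, 479--503.

\medskip\noindent
Berman M (1989) Large sample bias in least squares estimators of a
circular arc center and its radius. \emph{Comp. Vision Graph. Image
Process.}, \textbf{45}, 126--128.

\medskip\noindent
Bickel P J (1981) Minimax estimation of the mean of a normal
distribution when the parameter space is restricted. \emph{Ann.
Statist.}, \textbf{9}, 1301--1309.

\medskip\noindent
Brown L D (1971) Admissible estimators, recurrent diffusions, and
insoluble boundary value problems. \emph{Ann. Math. Statist.},
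\textbf{42}, 855--903.

\medskip\noindent
Chernov N (2009) Fitting circles to scattered data: parameter estimates
have no moments. arXiv:0907.0429.

\medskip\noindent
Chernov N and Lesort C (2004) Statistical efficiency of curve fitting
algorithms. \emph{Comp. Stat. Data Anal.}, \textbf{47}, 713--728.

\medskip\noindent
Chernov N and Lesort C (2005) Least squares fitting of circles.
\emph{J. Math. Imag. Vision}, \textbf{23}, 239--251.

\medskip\noindent
Fuller W A (1977) Some properties of a modification of the limited
information estimator. \emph{Econometrica}, \textbf{45}, 939--953.

\medskip\noindent
Gill R D and Levit B Y (1995) Applications of the van Trees inequality:
a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, \textbf{1}, 59--79.

\medskip\noindent
Kanatani K (1998) Cramer--Rao lower bounds for curve fitting.
\emph{Graph. Models Image Process.}, \textbf{60}, 93--99.

\medskip\noindent
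Levit B Y (1980) On asymptotic minimax estimates of the second order.
\emph{Theory Probab. Appl.}, \textbf{25}, 552--568.

\medskip\noindent
Pratt V (1987) Direct least-squares fitting of algebraic surfaces.
\emph{Computer Graphics}, \textbf{21}, 145--152.

\medskip\noindent
Rangarajan P and Kanatani K (2009) Improved algebraic methods for circle
fitting. \emph{Electron. J. Statist.}, \textbf{3}, 1075--1082.

\medskip\noindent
Stein C M (1981) Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.}, \textbf{9}, 1135--1151.

\medskip\noindent
Zelniker E E and Clarkson I V L (2006) A statistical analysis of the
Delogne--K{\aa}sa method for fitting circles. \emph{Digit. Signal
Process.}, \textbf{16}, 498--522.

\end{document}
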